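# Gradually Releasing Linear Queries under Individual Privacy Levels: The Price of Not Knowing the Future

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed linear query of rank $d$ is answered repeatedly while individuals relax their own privacy levels, on a schedule that depends on neither the data nor the responses. We compare the mean-squared error of each response with the minimax error of a single release at the current levels. Under pure metric differential privacy, the ratio can be kept constant if the schedule is known in advance. If it is not, the best ratio is $\Theta(\log^2 d)$ in the worst case over queries and schedules, for bounded or unbounded data. Under concentrated privacy with unbounded data, the best worst-case ratio is $\ln d\pm O(\ln\ln d)$, against at most $e$ for a known schedule.

## 1 Background and Problem Motivation

An agency that publishes statistics under differential privacy [1] may later obtain permission to publish them more accurately. Koufogiannis, Han, and Pappas [2], [3] showed that such a refinement can be free. For the identity query with $\ell_1$ adjacency, they correlate Laplace noise across privacy levels so that every response is as accurate as a single release, and the history reveals no more than the latest response. Their process is also *non-anticipating*: it can be run without knowing which levels will be requested later. They propose a market of private data as an application, and conjecture that gradual release extends well beyond their setting.

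In a market, however, different people sell different amounts of privacy [4], so each individual has her own level [5], [6]. For the identity query this causes no difficulty, since each coordinate can run its own copy of the process. An aggregate is different, because one noise sample protects many people. The agency must choose that noise today without knowing who will agree to sell tomorrow.

Later work on gradual release mostly concerns a single scalar level. Lossless constructions are known for Gaussian noise [3], [7] and for other additive mechanisms [8], [9]. Doubling the level between independent releases costs only a constant factor [10]. On the negative side, [9] shows that discrete Gaussian and staircase noise cannot in general be moved between levels by adding independent noise. This restricts particular mechanisms and gives no lower bound on the achievable error. For individual levels, the only general guarantee that we know comes from composition. Splitting every budget evenly over $m$ steps multiplies the mean-squared error by at most $m^2$.

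Three nearby problems should be distinguished from ours. In [11], the queries arrive online and the privacy level is fixed. In [12], individual requirements vary over time, but new data also keep arriving. In [13], a $\log^2$ gap is found between two estimators of a mean, for a single release under individual levels. In our problem the data and the query never change, and the constraints only become weaker.

We determine the cost of non-anticipation for linear queries. With a known schedule, gradual release loses at most a constant factor. With an unknown schedule, the worst-case loss for queries of rank $d$ is $\Theta(\log^2 d)$. The lower bound applies to all mechanisms, however they correlate their responses, and the upper bound is attained with independent releases. Under concentrated privacy with unbounded data, we also find the leading constant. Thus, the lossless and non-anticipating release of [2] does not extend to aggregates with individual levels, even up to a constant factor. We make no claim about exact losslessness for a common scalar level.

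## 2 Main Results

There are $N$ individuals with data $u\in\mathcal U$, where $\mathcal U=[-R,R]^N$ for some $R>0$, or $\mathcal U=\mathbb R^N$. The query is $Au$, where $A\in\mathbb R^{n\times N}$ is nonzero and has columns $a_1,\dots,a_N$. We write $|\cdot|$ for the Euclidean norm and $\mathbf 1_j$ for the $j$-th basis vector. Inequalities and minima ($\wedge$) of vectors are coordinate-wise.

For levels $\epsilon\in[0,\infty)^N$, let $\|v\|_\epsilon=\sum_j\epsilon_j|v_j|$. As in [2], we use the metric form of differential privacy [14]. A mechanism $Q$ is *$\epsilon$-private* if, for all $u,u'\in\mathcal U$ and all measurable $S$,

$$\mathbb P(Qu\in S)\le e^{\|u-u'\|_\epsilon}\,\mathbb P(Qu'\in S).\tag{1}$$

Levels add when independent mechanisms are composed. Our benchmark is the best single release:

$$r(\epsilon)^2=\inf_{Q\ \epsilon\text{-private}}\ \sup_{u\in\mathcal U}\ \mathbb E|Qu-Au|^2.$$

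A *schedule* is a sequence of positive vectors $\epsilon^1\le\dots\le\epsilon^m$. Levels are not secret, and the schedule depends on neither the data nor the responses. A *rule* for $A$ assigns to each schedule in a given class a composite mechanism $(Q_1,\dots,Q_m)$.

- Every prefix $(Q_1,\dots,Q_t)$ must be $\epsilon^t$-private.
- The rule has *ratio* at most $\rho$ if $\mathbb E|Q_tu-Au|^2\le\rho\, r(\epsilon^t)^2$ for every schedule in the class, every $t$, and every $u$.
- The rule is *non-anticipating* if, for all $t$ and $u$, the law of $(Q_1u,\dots,Q_tu)$ depends on the schedule only through $\epsilon^1,\dots,\epsilon^t$.

The *anisotropy* of a schedule measures how unevenly it relaxes privacy:

$$\max_{s\le t}\ \max_{j,k}\ \frac{\epsilon_j^t/\epsilon_j^s}{\epsilon_k^t/\epsilon_k^s}.$$

The schedules of [2] have anisotropy $1$.

We begin with the lower bound. It uses only two privacy levels, so each individual relaxes at most once.

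**Theorem 1.** *Let $m\ge32$, $0<\epsilon_0\le1$, and $h=\lceil m/(16\epsilon_0)\rceil$. Let $N=512^m$ and suppose that $\mathcal U\supseteq[0,4h]^N$. There are a query and a class of $m$-step schedules, with all levels in $\{\epsilon_0,16^m\epsilon_0\}$, for which every non-anticipating rule has ratio at least $2^{-18}m^2$.*

*The same holds if the data are restricted to $\{0,1,\dots,4h\}^N$ and (1) is required only when $u-u'=\pm\mathbf 1_j$ for some $j$.*

The last statement covers the original, adjacency-based form of differential privacy. Multiplying the data by a constant and dividing the levels by it preserves ratios, so the bound also applies to every $R>0$.

In this class of schedules, the rule knows how many individuals relax at each step and by how much. It lacks only their identities. At each step, accuracy forces it to reveal one more attribute of most of the people who have not yet relaxed. Someone who never relaxes is therefore exposed $m$ times. A rule that knew these people in advance could cheaply hide the few cells to which they contribute.

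The next theorem shows that no linear query is substantially worse.

**Theorem 2.** *For every $\mathcal U$ as above and every query of rank $d$, there is a non-anticipating rule for schedules with at most $m$ steps and anisotropy at most $\Lambda$ whose ratio is at most $64M^2$, where*

$$M=\min\big\{m,\ \ 2+\log_2\big(2d(d+1)\big),\ \ 2+\log_2\Lambda\big\}.\tag{2}$$

*The values $m=\infty$ and $\Lambda=\infty$ are allowed.*

Apply Theorem 1 with $\lfloor\min\{m,\log_{512}d,\log_{16}\Lambda\}\rfloor$ steps, or use the trivial bound $1$ if this number is below $32$. Together with Theorem 2, this shows that the best non-anticipating ratio, in the worst case over queries of rank at most $d$, is

$$\Theta\Big(\min\{m,\ \log 2d,\ \log2\Lambda\}^2\Big).$$

The same holds if $d$ bounds the number of individuals instead of the rank. In particular, even splitting of the budget is worst-case optimal up to constants for logarithmically many steps, after which the loss stops growing.

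Up to a constant, the whole loss is due to non-anticipation.

**Theorem 3.** *For every $\mathcal U$ as above and every query, there is a rule for all schedules that uses the schedule in advance and has ratio at most $256$.*

Theorems 2 and 3 use near-optimal single releases as black boxes, and we do not claim that these can be computed efficiently.

Our last result concerns zero-concentrated privacy [15]. Call $Q$ *$\epsilon$-concentrated* if the Rényi divergences satisfy

$$D_\gamma(Qu\,\|\,Qu')\le\tfrac\gamma2\|u-u'\|_\epsilon^2\qquad\text{for all }\gamma>1\text{ and }u,u'\in\mathcal U.\tag{3}$$

**Theorem 4.** *Let $\mathcal U=\mathbb R^N$, and replace (1) by (3) in the definitions of $r$ and of a rule. For all sufficiently large $d$, with absolute implied constants:*

*(i) Every query of rank at most $d$ has a non-anticipating rule for all schedules with ratio at most $\ln d+\ln\ln d+O(1)$.*

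*(ii) For some $N$ and some query of rank at most $d$, every non-anticipating rule for all schedules has ratio at least $\ln d-4\ln\ln d-O(1)$.*

*(iii) If the schedule is known in advance, every query has a rule with ratio at most $e$.*

The rules in (i) and (iii) add Gaussian noise. Unlike Theorem 1, part (ii) uses a number of individuals that is superpolynomial in $d$.

## 3 Proofs

### 3.1 Proof of Theorem 1

**The query.** Let $B=256$ and $[B]=\{1,\dots,B\}$. An individual is a pair $(\omega,\sigma)$, with an address $\omega\in[B]^m$ and attributes $\sigma\in\{\pm1\}^m$. The query consists of $m$ tables, and the cells of table $i$ are indexed by $[B]^{m+1-i}$.

The column of $(\omega,\sigma)$ has one nonzero entry in each table. In table $i$, this entry is $4^i\sigma_i$ and lies in the cell $\omega_{\ge i}=(\omega_i,\dots,\omega_m)$. Thus, table $i$ aggregates attribute $i$ over the $i$-th layer of a hierarchy of regions.

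**The schedules.** Each $\omega\in[B]^m$ defines a schedule. At step $t$, an individual $(\omega',\sigma)$ is a *holdout* if $\omega'_{<t}=\omega_{<t}$. Holdouts have level $\epsilon_0$, and all others have level $16^m\epsilon_0$. Levels are nondecreasing, and the first $t$ steps depend only on $\omega_{<t}$.

**The benchmark.** Fix $\omega$ and $t$. Call a cell *live* if a holdout contributes to it. Table $i$ has $B^{m+1-\max(i,t)}$ live cells. Add independent Laplace noise to the cells of table $i$, with scale

$$b_i=3\cdot2^{|i-t|}\,4^i/\epsilon_0$$

on live cells and scale $16^{-m}b_i$ on the others.

A holdout contributes only to live cells, so her privacy loss per unit change is

$$\sum_i\frac{4^i}{b_i}=\frac{\epsilon_0}3\sum_i2^{-|i-t|}\le\epsilon_0.$$

The loss of any other individual is at most $16^m$ times this. Hence the mechanism is $\epsilon^t$-private.

A table has at most $B^m=(16^m)^2$ cells. Its non-live cells therefore have total variance at most that of one live cell. It follows that

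$$r(\epsilon^t)^2\le4\sum_ib_i^2B^{m+1-\max(i,t)}=\frac{36}{\epsilon_0^2}16^tB^{m+1-t}\sum_i4^{-|i-t|}\le\frac{60}{\epsilon_0^2}16^tB^{m+1-t}.\tag{4}$$

**Two experiments.** Consider a non-anticipating rule with ratio at most $\rho$. We combine a packing argument in the style of [16] with random background data, which prevent the rule from recognizing the targeted individual.

Draw $\omega$, $\sigma$, and $U\in\{0,h,2h,3h\}^N$ independently and uniformly. Put $j=(\omega,\sigma)$ and run the rule on schedule $\omega$. Under $\mathbb P_0$ the data are $u=U$. Under $\mathbb P_1$ they are $u=U+h\mathbf 1_j$. Let $Y_t$ be the responses. Reading the cell $\omega_{\ge t}$ of table $t$, define

$$Z_t=4^{-t}(Y_t-Au)_{t,\omega_{\ge t}},\qquad X_t=4^{-t}(Y_t-AU)_{t,\omega_{\ge t}}.$$

Under $\mathbb P_0$, non-anticipation makes $\omega_{\ge t}$ independent of $(U,Y_t)$. It is uniform over the $B^{m+1-t}$ cells of table $t$, so (4) gives

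$$\mathbb E_0Z_t^2\le60\rho/\epsilon_0^2.\tag{5}$$

Let $E$ be the event that $\sigma_tX_t>0$ for at least $3m/4$ values of $t$. Under $\mathbb P_0$, the signs $\sigma$ are independent of $(X_t)_t$. Hoeffding's inequality gives $\mathbb P_0(E)\le e^{-m/8}$.

Individual $j$ still has level $\epsilon_0$ at step $m$. Condition on $(\omega,\sigma,U)$ and apply the privacy of $(Y_1,\dots,Y_m)$ along $h$ unit changes. Since $h\epsilon_0\le m/16+1$,

$$\mathbb P_1(E)\le e^{h\epsilon_0}\,\mathbb P_0(E)\le e^{1-m/16}\le1/e.$$

Let $G$ be the event that $|Z_t|<h$ for at least $3m/4$ values of $t$. Under $\mathbb P_1$ we have $X_t=Z_t+h\sigma_t$, so $G$ implies $E$ and $\mathbb P_1(G)\le1/e$.

The event $G$ is determined by $(\omega,u,Y_1,\dots,Y_m)$. Given $(\omega,\sigma)$, the two laws of $u$ are at total variation distance $1/4$, and both experiments apply the same mechanism to $u$. Thus, $\mathbb P_0(G)\le1/e+1/4<3/4$.

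Outside $G$ we have $\sum_tZ_t^2\ge mh^2/4$. Consequently,

$$\frac1m\sum_t\mathbb E_0Z_t^2\ge\frac{h^2}{16}\ge\frac{m^2}{4096\,\epsilon_0^2}.$$

With (5), this gives $\rho\ge m^2/245760\ge2^{-18}m^2$. The argument used only data in $\{0,\dots,4h\}^N$ and privacy under unit changes, and (4) remains valid in that model. ∎

### 3.2 Proof of Theorem 2

For a set $T$ of individuals, let $u_T$ be $u$ with the entries outside $T$ set to zero. We first record three properties of the benchmark.

**Lemma 5.**

*(a) The function $r$ is nonincreasing, and $r(\epsilon/c)\le c\,r(\epsilon)$ for $c\ge1$.*

*(b) $r(\epsilon\wedge\epsilon')\le r(\epsilon)+r(\epsilon')$.*

*(c) If $v\in\mathcal U$ and $\|v\|_\epsilon\le1$, then $|Av|\le\sqrt e\,r(\epsilon)$.*

*Proof.* Let $Q$ be $\epsilon$-private and $Q'$ be $\epsilon'$-private.

(a) Larger levels impose weaker constraints. The mechanism $u\mapsto c\,Q(u/c)$ is $(\epsilon/c)$-private, and its worst-case root-mean-squared error is at most $c$ times that of $Q$.

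(b) Let $T=\{j:\epsilon_j\le\epsilon_j'\}$. The sum of independent runs $Qu_T+Q'u_{T^c}$ is $(\epsilon\wedge\epsilon')$-private. Minkowski's inequality bounds its error.

(c) The laws of $Qv$ and $Q(-v)$ both dominate $e^{-1}$ times the law of $Q0$. The mean-squared errors at $v$ and $-v$ therefore sum to at least

$$e^{-1}\,\mathbb E\big(|Q0-Av|^2+|Q0+Av|^2\big)\ge2e^{-1}|Av|^2.\qquad∎$$

For positive $\epsilon$, part (c) gives $r(\epsilon)>0$, and adding Laplace noise to the data gives $r(\epsilon)<\infty$.

The next lemma limits how much of each budget an accurate release needs. Discarding very private individuals and capping the levels of the others are familiar steps in scalar mean estimation [6], [13]. Here they are applied to an arbitrary linear query.

**Lemma 6.** *Let $A$ have rank $d$, let $\epsilon$ be positive, and put $r=r(\epsilon)$. Define*

$$\kappa_j=\begin{cases}(d+1)|a_j|/r,&\text{if }|a_j|\le2dr\epsilon_j,\\0,&\text{otherwise.}\end{cases}$$

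*Then $\kappa\le2d(d+1)\epsilon$ and $r(\epsilon\wedge\kappa)<4r$.*

*Proof.* The first claim is immediate. Let $T=\{j:|a_j|>2dr\epsilon_j\}$. We show that $|Av|\le2r$ for every $v\in\mathcal U$ supported on $T$.

Suppose otherwise, and change the signs of the entries of $v$ to maximize $|Av|$. Then $\sum_j|v_j||\langle a_j,f\rangle|\le|Av|$ for every unit vector $f$. Summing over an orthonormal basis of the range of $A$ gives

$$\sum_j|v_j||a_j|\le d\,|Av|.$$

Shrink $v$ until $|Av|=2r$. Then $\|v\|_\epsilon\le\sum_j|v_j||a_j|/(2dr)\le1$. This contradicts Lemma 5(c), because $\sqrt e<2$.

Now release $Au_{T^c}+W$, where $W$ has density proportional to $\exp(-(d+1)|w|/r)$ on the range of $A$. This is Euclidean $K$-norm noise [16], and the release is $\kappa$-private by the triangle inequality. Its bias has norm $|Au_T|\le2r$. The variable $|W|$ is Gamma distributed with shape $d$ and scale $r/(d+1)$, so $\mathbb E|W|^2\le r^2$.

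Hence $r(\kappa)\le\sqrt5\,r$, and Lemma 5(b) gives $r(\epsilon\wedge\kappa)\le(1+\sqrt5)r<4r$. ∎

**The rule.** Write $r_t=r(\epsilon^t)$. Set $t_1=1$, and let $t_{k+1}$ be the first step with $r_{t_{k+1}}\le r_{t_k}/2$. Let $\kappa^k$ be the vector of Lemma 6 for $\epsilon^{t_k}$.

At step $t_k$, run an independent mechanism that is $\frac1M(\epsilon^{t_k}\wedge\kappa^k)$-private and has root-mean-squared error at most $4Mr_{t_k}$. One exists by Lemmas 5(a) and 6. At all other steps, repeat the previous response. This rule is non-anticipating.

**Accuracy.** Fix $t$, and let $K$ be the largest index with $t_K\le t$. Then $r_{t_K}<2r_t$, so the mean-squared error is at most $64M^2r_t^2$.

**Privacy.** Fix an individual $j$, and put

$$x_k=\min\{\epsilon_j^{t_k},\kappa_j^k\}/\epsilon_j^t\in[0,1]\qquad(k\le K).$$

By composition, it suffices to bound $\sum_kx_k$ by each of the three terms in (2). The bound $m$ is immediate. For the other two we use

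$$\sum_{i\ge0}\min\{1,\Gamma2^{-i}\}\le2+\log_2\Gamma\qquad(\Gamma\ge1).\tag{6}$$

Indeed, if $\log_2\Gamma=p+f$ with $p$ an integer and $0\le f<1$, the sum equals $p+1+2^f\le p+2+f$.

For the rank bound, discard the indices with $\kappa_j^k=0$. The remaining values are $\kappa_j^k=(d+1)|a_j|/r_{t_k}$. Each is at least twice the preceding one, and all are at most $2d(d+1)\epsilon_j^t$. Listing them backwards and applying (6) with $\Gamma=2d(d+1)$ gives the second term.

For the anisotropy bound, let $s\le t$ and $c=\min_i\epsilon_i^t/\epsilon_i^s\ge1$. Then $\epsilon^s\ge\epsilon^t/(\Lambda c)$, so $r_s\le\Lambda c\,r_t$ by Lemma 5(a). Therefore,

$$\epsilon_j^s/\epsilon_j^t\le1/c\le\Lambda r_t/r_s.$$

Taking $s=t_k$ gives $x_k\le\Lambda2^{-(K-k)}$, and (6) gives the third term. ∎

### 3.3 Proof of Theorem 3

Set $t_1=1$, and now let $t_{k+1}$ be the first step with $r_{t_{k+1}}\le r_{t_k}/4$. Let $t_K$ be the last such step. Since the schedule is known, we may define

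$$\beta^k=\bigwedge_{l=k}^K2^{-(l-k+1)}\epsilon^{t_l}.$$

Then $\sum_{k\le l}\beta^k\le\epsilon^{t_l}$ for every $l$. By Lemma 5(a) and (b),

$$r(\beta^k)\le\sum_{l=k}^K2^{l-k+1}4^{-(l-k)}r_{t_k}<4r_{t_k}.$$

At step $t_k$, run an independent $\beta^k$-private mechanism with root-mean-squared error at most $4r_{t_k}$. At all other steps, repeat the previous response. Every prefix has the required privacy by composition. While the $k$-th response is in use, $r_{t_k}<4r_t$, so the ratio is at most $256$. ∎

### 3.4 Proof of Theorem 4

We need a covariance bound for arbitrary concentrated mechanisms. It combines averaging over translations of the data, as in the reduction to oblivious noise in [17], with the Chapman–Robbins argument [18]. Related optimality results for Gaussian noise appear in [19].

**Lemma 7.** *Let $Q=(Q_1,\dots,Q_m)$ be $\epsilon$-concentrated on $\mathbb R^N$, with bounded mean-squared errors. Let $U\sim\mathcal N(0,\tau^2I)$ and $Z=(Q_tU-AU)_{t\le m}$. For every $j$, the vector $b=(a_j,\dots,a_j)\in\mathbb R^{nm}$ satisfies*

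$$bb^\top\preceq(\epsilon_j^2+\tau^{-2})\operatorname{Cov}(Z).$$

*Proof.* For $h>0$, put $W=U-h\mathbf 1_j$. The map $(w,y)\mapsto(y_t-Aw)_t$ sends $(W,Q(W+h\mathbf 1_j))$ to $Z+hb$ and sends $(U,QU)$ to $Z$.

The first components of these pairs have $D_2(W\|U)=h^2/\tau^2$. Given a common value of the first component, the second components have $D_2\le h^2\epsilon_j^2$. By data processing,

$$\chi^2(Z+hb\,\|\,Z)\le\exp\big(h^2(\epsilon_j^2+\tau^{-2})\big)-1.$$

For every $\theta$, the Cauchy–Schwarz inequality gives

$$h^2\langle\theta,b\rangle^2\le\chi^2(Z+hb\,\|\,Z)\operatorname{Var}\langle\theta,Z\rangle.$$

Divide by $h^2$ and let $h\to0$. ∎

**Gaussian mechanisms.** For positive definite $\Sigma$, the condition $\Sigma\succeq a_ja_j^\top/\epsilon_j^2$ is equivalent to $a_j^\top\Sigma^{-1}a_j\le\epsilon_j^2$. If it holds for all $j$, then $(Av)^\top\Sigma^{-1}Av\le\|v\|_\epsilon^2$ by the triangle inequality. In that case $Au+\mathcal N(0,\Sigma)$ is $\epsilon$-concentrated.

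For parts (i) and (iii), project onto the range of $A$, so that $n=\operatorname{rank}A$. Lemma 7 with $m=1$ and $\tau\to\infty$ then shows that, for positive $\epsilon$,

$$r(\epsilon)^2=\min\{\operatorname{tr}\Sigma:\ \Sigma\succeq a_ja_j^\top/\epsilon_j^2\text{ for all }j\}.\tag{7}$$

Every feasible $\Sigma$ is positive definite, since the columns span $\mathbb R^n$.

Suppose next that $0\prec J_1\preceq J_2\preceq\cdots$ satisfy

$$a_j^\top J_ta_j\le(\epsilon_j^t)^2\qquad\text{for all }j,t.\tag{8}$$

With $J_0=0$, draw independent $G_s\sim\mathcal N\big((J_s-J_{s-1})Au,\ J_s-J_{s-1}\big)$ and release $J_t^{-1}\sum_{s\le t}G_s$ at step $t$. This is the matrix form of Gaussian noise reduction [3], [7], [8].

For inputs differing by $v$, the divergence $D_\gamma$ of $(G_1,\dots,G_t)$ is $\frac\gamma2(Av)^\top J_tAv$. By (8), each prefix is therefore $\epsilon^t$-concentrated. The mean-squared error at step $t$ is $\operatorname{tr}J_t^{-1}$. It remains to choose the matrices $J_t$.

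Write $O_t=r(\epsilon^t)^2$, and fix a minimizer in (7) for each level vector. For $x\ge O_m$, let $\Sigma(x)$ be the minimizer for the earliest step $s$ with $O_s\le x$. For $x\ge O_t$, this matrix is determined by $\epsilon^1,\dots,\epsilon^t$ and satisfies

$$\operatorname{tr}\Sigma(x)\le x,\qquad\Sigma(x)\succeq a_ja_j^\top/(\epsilon_j^t)^2\quad\text{for all }j.\tag{9}$$

**Proof of (i).** Put $\eta=1/\ln d$ and $\mu=1+\ln(n/\eta)$. Define

$$H(x)=\Big(\Sigma(x)+\frac{\eta x}nI\Big)^{-1},\qquad J_t=\frac1\mu\int_{O_t}^\infty H(x)\,\frac{dx}x.$$

The integral converges because $H(x)\preceq\frac n{\eta x}I$. The matrices $J_t$ are nondecreasing and use no future levels.

Taking traces in (9) at $x=O_t$ gives $|a_j|^2\le(\epsilon_j^t)^2O_t$. Hence, for $x\ge O_t$,

$$a_j^\top H(x)a_j\le(\epsilon_j^t)^2\min\Big\{1,\frac{nO_t}{\eta x}\Big\}.$$

The minimum integrates to $\mu$ against $dx/x$ on $[O_t,\infty)$. This proves (8).

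For accuracy, put $F=J_t^{-1}/\operatorname{tr}J_t^{-1}$. Since $\operatorname{tr}F=1$, the Cauchy–Schwarz inequality gives

$$\operatorname{tr}\big(FH(x)F\big)\ge\frac1{\operatorname{tr}H(x)^{-1}}\ge\frac1{(1+\eta)x}.$$

Integrating yields

$$\frac1{\operatorname{tr}J_t^{-1}}=\operatorname{tr}(FJ_tF)\ge\frac1{(1+\eta)\mu O_t}.$$

The ratio is at most $(1+\eta)\mu\le\ln d+\ln\ln d+O(1)$.

**Proof of (ii).** Put $L=\ln d$, $\delta=1/L$, and $q=1-\delta$. Let $m$ be the largest integer with $q^m\ge L^4/d$. Since $\delta\le\ln(1/q)\le\delta/q$, for large $d$ we have

$$L-4\ln L-2\le m\delta\le L.\tag{10}$$

An individual is a pair $(\omega,\sigma)$, where $\omega$ is a sequence of $m$ distinct elements of $\{1,\dots,d\}$ and $\sigma\in\{\pm1\}^m$. Her column is

$$\sum_{i=1}^m\sigma_i\alpha_i\mathbf 1_{\omega_i}\in\mathbb R^d,\qquad\alpha_i=\sqrt{\delta q^{i-1}}.$$

Note that $\sum_{i\ge t}\alpha_i^2\le q^{t-1}$. In schedule $\omega$, the holdouts at step $t$ are the individuals $(\omega',\sigma)$ with $\omega'_{<t}=\omega_{<t}$. They have level $1$, and all others have level $\sqrt d$.

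To bound the benchmark at step $t$, let $\Sigma$ be diagonal, with entries $1/\delta$ at $\omega_1,\dots,\omega_{t-1}$ and $q^{t-2}$ elsewhere. The column $a$ of a holdout satisfies $a^\top\Sigma^{-1}a\le\delta+q=1$. Every other column satisfies $a^\top\Sigma^{-1}a\le q^{-m}\le d$. Since $m/\delta\le L^3\le\delta dq^m$,

$$r(\epsilon^t)^2\le dq^{t-2}+m/\delta\le(1+\delta)\,dq^{t-2}.\tag{11}$$

Consider a non-anticipating rule with ratio at most $\rho$. Fix $\omega$, run the rule on $U\sim\mathcal N(0,\tau^2I)$, and put

$$X_t=(Q_tU-AU)_{\omega_t}/\alpha_t.$$

All individuals $(\omega,\sigma)$ have level $1$ at step $m$. By Lemma 7, the matrix $C=(1+\tau^{-2})\operatorname{Cov}(X)$ satisfies $C\succeq\sigma\sigma^\top$ for every sign vector $\sigma$.

Averaging over $\sigma$ gives $C\succeq I$, so $C$ is invertible and $\sigma^\top C^{-1}\sigma\le1$. Averaging again gives $\operatorname{tr}C^{-1}\le1$, and hence $\operatorname{tr}C\ge m^2$. Thus, for every $\omega$,

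$$\sum_t\mathbb EX_t^2\ge\frac{m^2}{1+\tau^{-2}}.\tag{12}$$

Now draw $\omega$ uniformly, independently of $U$. Given $\omega_{<t}$, the coordinate $\omega_t$ is uniform over at least $d-m$ values. By non-anticipation, it is conditionally independent of $Q_tU-AU$. So (11) gives

$$\mathbb EX_t^2\le\frac{\rho(1+\delta)dq^{t-2}}{(d-m)\alpha_t^2}=\frac{\rho(1+\delta)}{(1-m/d)\,q\delta}.$$

Compare this with (12), let $\tau\to\infty$, and use (10):

$$\rho\ge m\delta\cdot\frac{q(1-m/d)}{1+\delta}\ge L-4\ln L-O(1).$$

**Proof of (iii).** We use an averaged form of the randomized doubling strategy for online bidding [20]. Put

$$S_t=\int_{O_m}^{eO_t}\Sigma(x)\,\frac{dx}x,\qquad J_t=S_t^{-1}.$$

The matrices $S_t$ are nonincreasing, so the $J_t$ are nondecreasing. The interval $[O_t,eO_t]$ has mass $1$ under $dx/x$. Hence (9) gives $S_t\succeq a_ja_j^\top/(\epsilon_j^t)^2$, which is (8). It also gives $\operatorname{tr}S_t\le eO_t$. ∎
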